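# A Short Proof of Time-Uniform Convergence for Recursive Monte Carlo Filters with Heavy-Tailed State Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recursive Monte Carlo filter for a real autoregressive process with Lipschitz drift and heavy-tailed noise, observed through a bi-Lipschitz function in lighter-tailed noise. Under a further tail condition on the initial law, Lei and Bickel (2013) bounded the total variation error, averaged over particles and observations, uniformly in time. We give a short, self-contained proof of their theorem under the same assumptions. Filter stability is derived along the way, and neither compact sets nor truncation is needed. The proof also improves their tail-dependent rate to $n^{-1/2}$, where $n$ is the number of particles.

*Key words and phrases:* consistency, filter stability, particle filter, state space model.

## 1 Introduction

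Let $(X_i, i\ge0)$ be a Markov chain with initial density $p_0$ and transition density $q(x,x')$. Let $(Y_i,i\ge1)$ be observations that are independent given the chain, $Y_i$ having conditional density $g(\cdot\,;X_i)$. The filter $p_i$ is the density of $X_i$ given $Y_1^i=(Y_1,\dots,Y_i)$. It is rarely available in closed form, and particle methods (Gordon, Salmond, and Smith (1993)) replace it by an approximation $\hat p_i$ built from $n$ random points. We work with the recursive Monte Carlo filter of Künsch (2005), and ask how fast $\sup_i E\|\hat p_i-p_i\|$ decreases with $n$. Throughout, $\|u\|=\int|u|$ is the total variation norm, and $E$ averages over both the particles and the observations generated by the model.

The usual analysis has two steps (Del Moral and Guionnet (2001); Künsch (2005)). One shows that the state process conditioned on the data forgets its past. One then bounds the error made in a single iteration, which involves dividing by a Bayes normalizing constant. Both steps are routine if $q$ is bounded above and below by multiples of a fixed density, but this seldom holds on a non-compact space.

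Lei and Bickel (2013, Theorem 5) carried out both steps for the model

$$X_i=a(X_{i-1})+U_i,\qquad Y_i=b(X_i)+V_i \tag{1.1}$$

on the real line. Here $a$ is Lipschitz, $b$ is bi-Lipschitz, $U_i$ has tails no lighter than exponential, and $V_i$ and $X_0$ have lighter tails than $U_i$. The exact conditions are (C1)–(C4) in Section 4. They proved that

$$\sup_{s\ge0}E\|\hat p_s-p_s\|\le \frac{c\theta}{\sqrt n}+2P(|U_1|>\theta)\qquad\text{for all }\theta>0. \tag{1.2}$$

Their proof, the only one we know, attaches a compact interval to each observation and shows by a case analysis that three kinds of integrals concentrate on it. It imports a two-step contraction estimate from Douc, Moulines, and Ritov (2009). Finally, it bounds the normalizing constant through the minimum of $q$ between consecutive intervals, and truncates the resulting random bound at a level set by $\theta$.

This paper replaces these arguments by two observations. First, $q(x,x')$ changes by at most a factor $w(t)$, for an explicit function $w$, when either argument is moved by $t$. This property passes to mixtures, hence to all predictors and backward functions, and it gives a one-step contraction directly. Second, the normalizing constant is, up to a bounded factor, the conditional density of the data that are still to come. It therefore cancels when the expectation is taken. Under (C1)–(C4) we obtain

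$$\sup_{s\ge0}E\|\hat p_s-p_s\|\le \frac{C}{\sqrt n}, \tag{1.3}$$

and (1.2) follows in one line. To our knowledge, (1.3) is new for this model.

Several ingredients come from earlier work. The backward functions and the error decomposition are standard (Künsch (2001, 2005); Cappé, Moulines, and Rydén (2005)). The tail condition on $U_i$ belongs to the pseudo-mixing theory of Le Gland and Oudjane (2003). Comparing $q$ with its value at $b^{-1}(Y_i)$ is an idea of Douc, Moulines, and Ritov (2009), who apply it together with compact sets; we apply it on the whole line. Cancelling a Bayes denominator against the law of the observation is familiar from filter stability (van Handel (2008); McDonald and Yüksel (2020)). The weighted Cauchy–Schwarz bound for a smoothed empirical measure appears in Goldfeld et al. (2020, Proposition 2). Everything we use is proved below.

Other results on non-compact spaces concern truncated filters (Le Gland and Oudjane (2003); Heine and Crisan (2008)), time-averaged errors (van Handel (2009)), or asymptotic variances (Whiteley (2013); Douc, Moulines, and Olsson (2014)). More recently, Del Moral and Gerber (2026) bound the maximal error up to a finite horizon, for fixed observation sequences compatible with the dynamics; their bound grows logarithmically with the horizon. Del Moral, Gerber, and Jasra (2026) obtain the time-uniform rate $n^{-1/2}$ under Lyapunov and ground state conditions. They treat time-homogeneous Feynman–Kac models, which excludes likelihoods that change with the data.

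Section 2 sets up the recursions. Section 3 derives the rate from a general condition, and Section 4 states the result for (1.1). Section 5 has some remarks, and Section 6 verifies the general condition.

## 2 Preliminaries on filtering

For $u\ge0$ with $0<\int u<\infty$, write $[u]=u/\int u$. In Sections 2 and 3, all normalizing integrals are assumed finite and positive. For model (1.1) this is checked in Section 6. The identity $[u]-[v]=\{u-v+[u]\int(v-u)\}/\int v$ gives the familiar bound

$$\big\|[u]-[v]\big\|\le \frac{2\|u-v\|}{\int v}. \tag{2.1}$$

### 2.1 The forward recursions

Put $g_i(x)=g(Y_i;x)$. For a density $p$, define

$$Qp(x')=\int p(x)q(x,x')\,dx,\qquad \hat Qp(x')=\frac1n\sum_{j=1}^n q(z^j,x'),$$

where the particles $z^1,\dots,z^n$ are drawn independently from $p$. Each application of $\hat Q$ uses fresh random numbers, independent of the states and the observations. The exact filter and the recursive Monte Carlo filter are given by

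$$p_i=[g_i\,Qp_{i-1}],\qquad \hat p_i=[g_i\,\hat Q\hat p_{i-1}],\qquad \hat p_0=p_0. \tag{2.2}$$

### 2.2 The backward recursion

Fix a final time $s\ge1$, which we omit from the notation. Set $\beta_s=1$ and, for $i=s,\dots,1$,

$$\ell_i=g_i\beta_i,\qquad \beta_{i-1}(x)=\int q(x,x')\ell_i(x')\,dx'.$$

Thus $\ell_i(x)$ is the conditional density of $Y_i^s$ given $X_i=x$, evaluated at the data. Define the Markov kernel

$$F_i(x,\cdot)=[q(x,\cdot)\ell_i]=\frac{q(x,\cdot)\ell_i}{\beta_{i-1}(x)},$$

acting by $F_iu(x')=\int u(x)F_i(x,x')\,dx$. We have $F_i(p\beta_{i-1})=\ell_i\,Qp$ for every density $p$. Since $F_i$ preserves integrals,

$$F_i[p\beta_{i-1}]=[\ell_i\,Qp]. \tag{2.3}$$

## 3 Convergence of the Monte Carlo recursion

Write $f_i=Q\hat p_{i-1}$ and $\hat f_i=\hat Q\hat p_{i-1}$. We use the following condition.

**(A1)** There are constants $K\ge1$ and $K'<\infty$ such that, for all $n\ge1$ and $1\le i\le s<\infty$:

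(a) $F_i(x,\cdot)\ge\nu_i/K$ for all $x$, where $\nu_i$ is a probability density that may depend on the observations;

(b) $Qp_{i-1}\le K^2f_i$ pointwise, whatever the observations and particles;

(c) $E\|\hat f_i-f_i\|\le (K'/n)^{1/2}$.

### 3.1 The error of one step

The error introduced at time $i$ is measured by

$$\Delta_i=\big\|[\ell_i\hat f_i]-[\ell_if_i]\big\|.$$

**Lemma 1.** *Under (A1b), $E\Delta_i\le2K^2E\|\hat f_i-f_i\|$.*

*Proof.* By (2.1) and (A1b),

$$\Delta_i\le 2K^2\,\frac{\int|\hat f_i-f_i|\,\ell_i}{\int (Qp_{i-1})\,\ell_i}. \tag{3.1}$$

Let $\mathcal G_i$ be generated by $Y_1^{i-1}$ and the particles that define $\hat f_1,\dots,\hat f_i$. The functions $\hat f_i$, $f_i$ and $Qp_{i-1}$ are $\mathcal G_i$-measurable, while $\ell_i(x)=\ell_i(x;Y_i^s)$ depends only on $Y_i^s$. Given $Y_1^{i-1}$, these particles are independent of $Y_i^s$, and $X_i$ has density $Qp_{i-1}$. Hence the denominator in (3.1) is exactly the conditional density of $Y_i^s$ given $\mathcal G_i$. It cancels on integration, and Tonelli's theorem gives

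$$E(\Delta_i\mid\mathcal G_i)\le 2K^2\iint|\hat f_i(x)-f_i(x)|\,\ell_i(x;y_i^s)\,dy_i^s\,dx=2K^2\|\hat f_i-f_i\|. \qquad\square$$

### 3.2 A bound that is uniform in time

**Proposition 2.** *Under (A1), $\sup_{s\ge0}E\|\hat p_s-p_s\|\le 2K^3(K'/n)^{1/2}$.*

*Proof.* The error at $s=0$ is zero, so fix $s\ge1$. If $\int u=0$, then $F_iu$ is unchanged when $\nu_i/K$ is subtracted from the kernel. By (A1a) the remaining kernel is nonnegative with mass $1-1/K$, so $\|F_iu\|\le(1-1/K)\|u\|$.

Let $e_i=\|[\hat p_i\beta_i]-[p_i\beta_i]\|$, so that $e_0=0$ and $e_s=\|\hat p_s-p_s\|$. By (2.2) and (2.3),

$$[\hat p_i\beta_i]=[\ell_i\hat f_i],\qquad [\ell_if_i]=F_i[\hat p_{i-1}\beta_{i-1}],\qquad [p_i\beta_i]=F_i[p_{i-1}\beta_{i-1}].$$

The triangle inequality now gives $e_i\le\Delta_i+(1-1/K)e_{i-1}$. Summing the geometric series, $Ee_s\le K\max_{i\le s}E\Delta_i$. Apply Lemma 1 and (A1c). $\square$

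## 4 The autoregressive model

We return to (1.1). The variables $X_0,U_1,V_1,U_2,V_2,\dots$ are real and independent. Each $U_i$ has density $p_U$ and each $V_i$ has density $p_V$, both continuous and positive. Thus

$$q(x,x')=p_U(x'-a(x)),\qquad g(y;x)=p_V(y-b(x)).$$

The following are the assumptions of Lei and Bickel (2013).

**(C1)** For some $a_+>0$, $|a(x)-a(x')|\le a_+|x-x'|$ for all $x,x'$. The function $b$ is injective and differentiable, with $0<b_-\le|b'|\le b_+<\infty$.

**(C2)** The density $p_U$ is even, non-increasing on $[0,\infty)$, and bounded by $M$. For some $r>0$,

$$p_U(u+v)\ge r\,p_U(u)\,p_U(v)\qquad\text{for all }u,v\ge0.$$

**(C3)** The density $p_V$ is even and non-increasing on $[0,\infty)$, and $\int p_V(v)\,p_U(\gamma v)^{-2}\,dv<\infty$ for every $\gamma>0$.

**(C4)** $\int p_0(x)\,p_U(b_-x/a_+)^{-1}\,dx<\infty$.

The next theorem is proved in Section 6. Its second assertion is their Theorem 5.

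**Theorem 3.** *Assume (1.1) and (C1)–(C4). There is a constant $C$, depending only on the model, such that for all $n\ge1$,*

$$\sup_{s\ge0}E\|\hat p_s-p_s\|\le\frac{C}{\sqrt n}. \tag{4.1}$$

*Consequently, with $c=2MC$,*

$$\sup_{s\ge0}E\|\hat p_s-p_s\|\le\frac{c\theta}{\sqrt n}+2P(|U_1|>\theta)\qquad\text{for all }\theta>0. \tag{4.2}$$

Two examples compare these bounds. Both assume (C1).

**Example 4.** Let $p_U(u)=\frac\alpha2(1+|u|)^{-1-\alpha}$ with $\alpha>0$. Then (C2) holds with $r=2/\alpha$. The integrability requirements in (C3) and (C4) become $E|V_1|^{2+2\alpha}<\infty$ and $E|X_0|^{1+\alpha}<\infty$. The best choice of $\theta$ in (4.2) gives the rate $n^{-\alpha/(2+2\alpha)}$, whereas (4.1) gives $n^{-1/2}$ for every $\alpha$.

**Example 5.** Let $p_U(u)=e^{-|u|}/2$, and let $V_1$ and $X_0$ be centered Gaussian variables. Then (4.2) gives $n^{-1/2}\log n$, and (4.1) removes the logarithm.

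## 5 Final remarks

The proof uses less than (C3) and (C4) provide. The symmetry and monotonicity of $p_V$ play no role. The integral in (C3) is needed only for $\gamma=\max(1,a_+)/b_-$, and the scale $b_-/a_+$ in (C4) could be any positive number.

The contraction in (A1a) holds for every observation sequence. In particular, two exact filters with different initial densities are within $2(1-1/K)^s$ of each other at time $s$. This recovers, for the present model, the geometric forgetting proved by Douc, Moulines, and Ritov (2009).

Lemma 1, on the other hand, uses the fact that the data come from the model, so we make no claim about the particle error along a fixed observation sequence. Gaussian state noise violates (C2) and is not covered.

## 6 Proofs

### 6.1 Moderate functions

Put $L=\max(1,a_+)$ and

$$w(t)=\frac1{r\,p_U(Lt)}.$$

The function $w$ is even and non-decreasing in $|t|$. If $|u'|\le|u|+L|t|$, then (C2) gives $p_U(u')\ge p_U(|u|+L|t|)\ge r\,p_U(u)p_U(Lt)$. That is,

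$$p_U(u)\le w(t)\,p_U(u')\qquad\text{whenever }|u'|\le|u|+L|t|. \tag{6.1}$$

Taking $u=u'$ shows that $w\ge1$.

Borrowing a term from time-frequency analysis (Gröchenig (2001)), call a measurable function $f:\mathbb R\to(0,\infty)$ *moderate* if

$$w(x-x')^{-1}f(x')\le f(x)\le w(x-x')f(x')\qquad\text{for all }x,x'. \tag{6.2}$$

Positive constants are moderate. By (6.1) and the Lipschitz property of $a$, so are $q(z,\cdot)$ and $q(\cdot,z)$ for each $z$. The inequalities (6.2) are preserved by integration, so a finite and positive mixture of moderate functions is moderate. In particular, $Qp$ and $\hat Qp$ are moderate for every density $p$ and every draw of particles.

By (C1) and the mean value theorem, $b$ is a bi-Lipschitz bijection of $\mathbb R$. Write $g_y=g(y;\cdot)$.

**Lemma 6.** *There are a constant $K\ge1$ and probability densities $\nu_y$, $y\in\mathbb R$, with the following property. For every $y$ and all moderate $f$ and $h$, we have $0<\int fhg_y<\infty$ and, with $m=b^{-1}(y)$,*

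$$[fhg_y]\ge\nu_y/K, \tag{6.3}$$

$$\int w(x-m)\,[fg_y](x)\,dx\le K. \tag{6.4}$$

*Proof.* Write $w_m(x)=w(x-m)$. Since $|x-m|\le|y-b(x)|/b_-$, the substitution $v=y-b(x)$ gives

$$A_-:=\frac{E\{w(V_1/b_-)^{-2}\}}{b_+}\le\int w_m^{-2}g_y\le\int w_m^{2}g_y\le\frac{E\{w(V_1/b_-)^{2}\}}{b_-}=:A_+.$$

Here $A_->0$, and $A_+<\infty$ by (C3). Set $K=A_+/A_-$ and $\nu_y=[w_m^{-2}g_y]$. By (6.2),

$$w_m^{-2}g_y\le\frac{fhg_y}{f(m)h(m)}\le w_m^2g_y.$$

Hence $\int fhg_y$ lies between $A_-f(m)h(m)$ and $A_+f(m)h(m)$, and $[fhg_y]\ge w_m^{-2}g_y/A_+\ge\nu_y/K$. Finally, $\int w_mfg_y\le f(m)\int w_m^2g_y\le A_+f(m)$, while the case $h=1$ gives $\int fg_y\ge A_-f(m)$. This proves (6.4). $\square$

### 6.2 Proof of Theorem 3

We verify the three parts of (A1), with the constant $K$ of Lemma 6.

**Part I: condition (A1a).** The function $\beta_s=1$ is moderate. If $\beta_i$ is moderate, then $\beta_{i-1}(x)=\int q(x,\cdot)\beta_ig_i$ is finite and positive by Lemma 6. As a mixture of the functions $q(\cdot,x')$, it is again moderate. So every $\beta_i$ is moderate, and (6.3) gives

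$$F_i(x,\cdot)=[q(x,\cdot)\beta_ig_i]\ge\nu_{Y_i}/K.$$

Lemma 6 also shows that all normalizing integrals in Sections 2 and 3 are finite and positive. Each has the form $\int fhg_i$ with $f$ and $h$ moderate, including $\int p\beta_{i-1}=\int(Qp)\beta_ig_i$.

**Part II: condition (A1b).** For $i=1$ we have $Qp_0=f_1$. For $i\ge2$, let $m=b^{-1}(Y_{i-1})$, and let $p$ be either $p_{i-1}$ or $\hat p_{i-1}$. By (2.2), $p=[fg_{i-1}]$ with $f$ moderate, so (6.4) gives

$$\int w_m\,p\le K. \tag{6.5}$$

Jensen's inequality then gives $\int p/w_m\ge1/K$. Since $q(\cdot,x')$ is moderate,

$$\frac1K\le\int\frac p{w_m}\le\frac{Qp(x')}{q(m,x')}\le\int w_m\,p\le K.$$

This holds for both choices of $p$, so $Qp_{i-1}\le K^2Q\hat p_{i-1}$.

**Part III: condition (A1c).** Take any density $p$, any $m\in\mathbb R$ and any $\lambda\in(0,1]$. Put $\varphi(x')=p_U(\lambda(x'-a(m)))$, so that $\int\varphi=1/\lambda$. Since

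$$|\lambda(x'-a(m))|\le|x'-a(x)|+L|\lambda(x-m)|,$$

inequality (6.1) gives $q(x,x')\le w(\lambda(x-m))\,\varphi(x')$. Now $\hat Qp(x')$ is an average of $n$ independent, identically distributed variables with mean $Qp(x')$. By the Cauchy–Schwarz inequality,

$$
\begin{aligned}
E\|\hat Qp-Qp\|^2&\le\frac1\lambda\int\frac{\operatorname{Var}\hat Qp(x')}{\varphi(x')}\,dx'
\le\frac1{\lambda n}\iint p(x)\,\frac{q(x,x')^2}{\varphi(x')}\,dx'\,dx\\
&\le\frac1{\lambda n}\int w(\lambda(x-m))\,p(x)\,dx.
\end{aligned}\tag{6.6}
$$

For $i\ge2$, condition on $p=\hat p_{i-1}$ and $m=b^{-1}(Y_{i-1})$, and take $\lambda=1$. By (6.5), the bound in (6.6) is at most $K/n$.

For $i=1$, take $p=p_0$, $m=0$ and $\lambda=\min\{1,b_-/(a_+L)\}$. Then $w(\lambda x)\le\{r\,p_U(b_-x/a_+)\}^{-1}$, so $K_0=\lambda^{-1}\int w(\lambda x)p_0(x)\,dx$ is finite by (C4). The bound in (6.6) is $K_0/n$. Thus (A1c) holds with $K'=\max(K,K_0)$.

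**Conclusion.** Proposition 2 gives (4.1) with $C=2K^3\sqrt{K'}$. For (4.2), let $t=P(|U_1|\le\theta)$, so that $t\le2M\theta$. The expected error is at most $C/\sqrt n$, and it is also at most $2$. Hence

$$E\|\hat p_s-p_s\|\le t\,\frac C{\sqrt n}+2(1-t)\le\frac{2MC\theta}{\sqrt n}+2P(|U_1|>\theta). \qquad\square$$

## References

Cappé, O., Moulines, E., and Rydén, T. (2005). *Inference in Hidden Markov Models*. Springer.

Del Moral, P. and Gerber, M. (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

Del Moral, P., Gerber, M., and Jasra, A. (2026). A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283.

Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **37**, 155–194.

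Douc, R., Moulines, E., and Olsson, J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. *Ann. Appl. Probab.* **24**, 1767–1802.

Douc, R., Moulines, E., and Ritov, Y. (2009). Forgetting of the initial condition for the filter in general state-space hidden Markov chain: a coupling approach. *Electron. J. Probab.* **14**, 27–49.

Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory* **66**, 4368–4391.

Gordon, N., Salmond, D., and Smith, A. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F* **140**, 107–113.

Gröchenig, K. (2001). *Foundations of Time-Frequency Analysis*. Birkhäuser.

Heine, K. and Crisan, D. (2008). Uniform approximations of discrete-time filters. *Adv. in Appl. Probab.* **40**, 979–1001.

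Künsch, H. R. (2001). State space and hidden Markov models. In *Complex Stochastic Systems* (O. E. Barndorff-Nielsen, D. R. Cox, and C. Klüppelberg, Eds.), 109–173. Chapman and Hall.

Künsch, H. R. (2005). Recursive Monte Carlo filters: algorithms and theoretical analysis. *Ann. Statist.* **33**, 1983–2021.

Le Gland, F. and Oudjane, N. (2003). A robustification approach to stability and to uniform particle approximation of nonlinear filters: the example of pseudo-mixing signals. *Stochastic Process. Appl.* **106**, 279–316.

Lei, J. and Bickel, P. (2013). On convergence of recursive Monte Carlo filters in non-compact state spaces. *Statist. Sinica* **23**, 429–450.

McDonald, C. and Yüksel, S. (2020). Exponential filter stability via Dobrushin's coefficient. *Electron. Commun. Probab.* **25**. arXiv:1910.08463.

van Handel, R. (2008). Discrete time nonlinear filters with informative observations are stable. *Electron. Commun. Probab.* **13**, 562–575.

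van Handel, R. (2009). Uniform time average consistency of Monte Carlo particle filters. *Stochastic Process. Appl.* **119**, 3835–3861.

Whiteley, N. (2013). Stability properties of some particle filters. *Ann. Appl. Probab.* **23**, 2500–2537.
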